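# Exact two-grid methods with finite stencils for mixed finite-element discretizations of the two-dimensional Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how small the two-grid convergence factor can be for the two-dimensional Stokes equations on uniform square meshes, using standard coarsening and stencils of mesh-independent size. We show that it can be zero: one cycle, with an exact coarse solve, is a direct solver. For two standard stabilized $Q_1-Q_1$ discretizations, the relaxation is an explicit least-squares solve on patches of $18\times18$ elements, and the method works on unions of such patches with arbitrary local boundary conditions. On periodic meshes, a wider relaxation allows bilinear interpolation and full weighting to be kept, and an exact cycle also exists for $Q_2-Q_1$ elements. In contrast, no exact cycle with $2h$-periodic finite stencils and the standard number of coarse unknowns exists for the $Q_1$ Laplacian, or for $Q_1-Q_1$ Stokes in three dimensions. The results concern two levels only, and the stencils are large.

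## 1. Introduction

Monolithic multigrid methods for the Stokes equations are commonly designed with local Fourier analysis (LFA) [1]. He and MacLachlan [2] applied LFA to distributive, Braess–Sarazin and Uzawa relaxation for three finite-element discretizations. With one pre- and one post-relaxation sweep, their best two-grid factors are $1/9$ for two stabilized $Q_1-Q_1$ methods and $1/4$ for the $Q_2-Q_1$ method. Their optimal smoothing factor, $1/3$, is that of weighted Jacobi for the $Q_1$ Laplacian, which serves as their benchmark. Later work has considered automatic parameter tuning [3], additive Vanka relaxation [4], low-order preconditioning [5] and, for finite differences, mass-based relaxation [6]. These methods all have positive convergence factors.

We consider two questions. First, if the components of the cycle may be any operators with finite stencils, how far can the factors $1/9$ and $1/4$ be reduced? Secondly, does the Poisson problem still limit what can be achieved for Stokes?

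Exact two-grid methods with finite stencils are classical when the eliminated unknowns are mutually uncoupled. This happens for cyclic reduction in one dimension and for the five-point Laplacian with red-black coarsening [7, 8]. Mirror filters give related constructions [9]. For general splittings, the known exact methods use inverses of large blocks [10, 11], which reduction-based multigrid replaces by sparse approximations [12]. To our knowledge, no exact cycle with finite stencils and standard coarsening was known for the discretizations in [2].

Our starting point is to recover the unknowns at non-coarse nodes from *all* nearby equations, including those at coarse nodes. For $Q_1-Q_1$ elements, this gives twelve equations for nine unknowns per coarse cell. We therefore need a polynomial left inverse of a tall matrix, a problem familiar from filter banks. Law, Fossum and Do [13] showed that one exists generically when the surplus of rows is at least the number of variables. Stokes symbols are not generic, however: the property fails in three dimensions, and in two dimensions for a nearby stabilization parameter. To bound the patch size, we borrow the method of Gruson, Lazarsfeld and Peskine [14]. The argument of Theorem 5.1 adapts Forster's bound on the number of generators of a module [15] and Serre's reduction of linear systems [16].

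Our conclusions, all for uniform meshes, are as follows.

- For both stabilized discretizations, a discrete flow on $18\times18$ elements is determined by its forcing and its values at coarse nodes, without boundary conditions (Theorem 4.3). This gives an explicit exact cycle on unions of such patches (Theorem 4.4).
- On periodic meshes, an exact cycle exists with the grid transfers of [2] (Theorem 4.5). One also exists for $Q_2-Q_1$ elements, with other transfers (Theorem 5.2). In these two cases, the stencils are independent of $h$, but we do not bound their size.
- With $2h$-periodic finite-stencil relaxation and the standard number of coarse unknowns, exactness is impossible for the $Q_1$ Laplacian and for three-dimensional $Q_1-Q_1$ Stokes (Theorem 4.1). In this respect, planar Stokes is easier than Poisson.
- For the stabilized discretizations, an exact finite-stencil cycle can use neither translation-invariant relaxation nor a nine-point coarse operator (Theorem 4.2).

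Section 2 fixes the discretizations, and Section 3 extends their symbols to complex frequencies. Sections 4 and 5 treat the stabilized and stable cases, respectively. Section 6 concludes.

## 2. Discretizations

We discretize $-\Delta\vec u+\nabla p=\vec f$, $\nabla\cdot\vec u=0$ on square elements of size $h$, obtaining the operator
$$
\mathcal L=\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix}.
$$
The three cases are those of [2]. The Poisson-stabilized discretization (PoSD) uses $Q_1-Q_1$ elements, with $C$ given by $\frac{h^2}{24}(\nabla p,\nabla q)$. The projection stabilized discretization (PrSD) uses $(p-\Pi_0p,q-\Pi_0q)$ instead, where $\Pi_0$ is the $L_2$ projection onto piecewise constants. The $Q_2-Q_1$ discretization has $C=0$.

Rescaling the pressure and the continuity equation removes $h$, so we set $h=1$. Nodes of $2\mathbb Z^2$ are called *C-nodes*, and the other nodes of $\mathbb Z^2$ are called *F-nodes*.

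## 3. LFA preliminaries

### 3.1. Definitions and notation

Let $\mathcal L$ have constant, real, finite stencils and $q$ unknowns per mesh cell. Thus, $q=3$ for $Q_1-Q_1$ and $q=9$ for $Q_2-Q_1$.

**Definition 3.1.** An operator is *local* if it has finite real stencils and commutes with translations by $2\mathbb Z^2$. A *local relaxation* has error propagator $S=I-M\mathcal L$, with $M$ local.

Any fixed number of sweeps of a local relaxation, including zero, is again a local relaxation. Four-colour schemes are included.

For $w\in(\mathbb C\setminus\{0\})^2$, consider the grid functions that are multiplied by $w_i$ under a shift by two cells in direction $i$. They form a space of dimension $4q$, with the values on one coarse cell as coordinates. A local operator acts on this space by a matrix of Laurent polynomials in $w$. We denote this matrix by the same letter as the operator, except that we write $\mathbf L(w)$ for that of $\mathcal L$.

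Choose $\theta\in\mathbb C^2$ with $w=(e^{2i\theta_1},e^{2i\theta_2})$. The space splits into the four harmonics $\theta^\alpha=\theta+\pi\alpha$, $\alpha\in\{0,1\}^2$, on which $\mathcal L$ acts by its $q\times q$ symbol $\widetilde{\mathcal L}(\theta^\alpha)$. Hence,
$$
N(w):=\dim\ker\mathbf L(w)=\sum_\alpha\dim\ker\widetilde{\mathcal L}(\theta^\alpha).
$$
Real frequencies correspond to the torus $\mathbb T=\{|w_1|=|w_2|=1\}$.

A two-grid cycle with $k$ unknowns per coarse cell has the symbol
$$
E=S_2\,(I-PL_c^{-1}R\,\mathbf L)\,S_1,\tag{1}
$$
where $L_c$ is $k\times k$. Standard coarsening has $k=q$. The LFA convergence factor, $\rho$, is the supremum of the spectral radius of $E(w)$ over $\mathbb T\setminus\{(1,1)\}$.

**Definition 3.2.** The cycle is *exact* if $L_c(w)$ is invertible and $E(w)=0$ for all $w\in\mathbb T\setminus\{(1,1)\}$.

These definitions, and the next lemma, apply equally in three dimensions.

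**Lemma 3.1.** *If a cycle with local relaxations $S_1,S_2$ is exact, then $k\ge N(w)$ for every complex $w$. Here, $P$, $R$ and $L_c$ need not have finite stencils.*

*Proof.* By (1), $S_2S_1$ has rank at most $k$ on $\mathbb T\setminus\{(1,1)\}$. Its minors of order $k+1$ are Laurent polynomials, so they vanish identically. On the other hand, $S_2S_1$ is the identity on $\ker\mathbf L(w)$. ∎

### 3.2. Fourier representation of the stabilized discretizations

Write $x=\cos\theta_1$, $y=\cos\theta_2$, $s_i=\sin\theta_i$, $\sigma=x+y$ and $\tau=xy$. From [2],
$$
\widetilde{\mathcal L}=\begin{pmatrix}a&0&b_1\\0&a&b_2\\-b_1&-b_2&-c\end{pmatrix},\qquad
a=\tfrac23(4-\sigma-2\tau),\quad b_1=\tfrac i3s_1(2+y),\quad b_2=\tfrac i3s_2(2+x).
$$
Here, $c=a/24$ for PoSD and $c=(7-\sigma-5\tau)/36$ for PrSD. Both $a$ and $c$ are positive at real $\theta\notin2\pi\mathbb Z^2$. We have $\det\widetilde{\mathcal L}=-aG/54$, where
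$$
G(x,y)=54(ac-b_1^2-b_2^2)=g_0(x)+g_1(x)y-g_2(x)y^2 .
$$
Expanding gives Table 1.

**Table 1.** The polynomial $G$, its restrictions, and the constant $\tau_0$ used in (3).

| | PoSD | PrSD |
|---|---|---|
| $G$ | $64+16\sigma+20\tau-17\sigma^2-20\sigma\tau-8\tau^2$ | $76+13\sigma+2\tau-17\sigma^2-17\sigma\tau-2\tau^2$ |
| $g_0$ | $64+16x-17x^2$ | $76+13x-17x^2$ |
| $g_1$ | $16-14x-20x^2$ | $13-32x-17x^2$ |
| $g_2$ | $17+20x+8x^2$ | $17+17x+2x^2$ |
| $G(x,x)$ | $8(1-x)(2+x)^3$ | $2(1-x)(2+x)(19+16x+x^2)$ |
| $G(x,-x)$ | $64-20x^2-8x^4$ | $76-2x^2-2x^4$ |
| $G(x,1)$ | $9(1-x)(7+5x)$ | $36(1-x)(2+x)$ |
| $G(x,-1)$ | $31+10x-5x^2$ | $46+28x-2x^2$ |
| $\tau_0$ | $4/5$ | $13/17$ |

The discriminants of $g_0$ are $4608$ and $5337$, and those of $g_1$ are $1476$ and $1908$. None is a square, so $g_0$ and $g_1$ are irreducible over $\mathbb Q$.

We label the four harmonics by $(\pm x,\pm y)$. Each sine changes sign with its cosine, so the labels denote distinct harmonics even when $xy=0$. Separating even and odd parts gives
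$$
\begin{aligned}
a(x,y)=a(x,-y)=0&\iff(x,y)=(4,0),\\
a(x,y)=a(-x,-y)=0&\iff\sigma=0,\ \tau=2,
\end{aligned}\tag{2}
$$
and
$$
\begin{aligned}
G(x,y)=G(x,-y)=0&\implies y\,g_1(x)=0,\ \ g_0(x)=g_2(x)y^2,\\
G(x,y)=G(-x,-y)=0&\implies\sigma=0\ \text{ or }\ \tau=\tau_0 .
\end{aligned}\tag{3}
$$
The same statements hold with the axes exchanged.

## 4. Relaxation for $Q_1-Q_1$ discretizations

### 4.1. Lower bounds

We begin with two problems for which the standard coarse grid is too small.

**Theorem 4.1.** *An exact cycle with local relaxation requires*

1. *$k\ge2$ for the two-dimensional $Q_1$ Laplacian, where $q=1$;*
2. *$k\ge8$ for three-dimensional $Q_1-Q_1$ Stokes, with any constant finite stabilization stencil, where $q=4$.*

*Proof.* By (2), two harmonics of the Laplacian are singular at $(x,y)=(4,0)$. Lemma 3.1 gives the first claim.

In three dimensions, with $z=\cos\theta_3$, the Laplacian has the symbol $\frac23(4-xy-yz-zx-xyz)$. This vanishes at the four harmonics $(2,2,\pm0)$ and $(-2,-2,\pm0)$. At each of them, every velocity amplitude annihilated by the divergence symbol gives a null vector with zero pressure. Thus, $N\ge4\cdot2$. ∎

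**Remark 4.1.** The period in Definition 3.1 matters. Substructuring gives exact two-level methods for the Laplacian, with longer periods and coarse unknowns on subdomain interfaces.

Next, we show which features of the cycles in [2] must change.

**Theorem 4.2.** *Consider PoSD or PrSD, with $k=3$ and local relaxations $S_1,S_2$.*

1. *If $S_1$ and $S_2$ commute with all mesh translations, the cycle is not exact.*
2. *If, in addition, $R$ is full weighting and $S_2S_1$ has stencil radius $r$, then $\rho\ge\gamma^r$. Here, $\gamma=\xi-\sqrt{\xi^2-1}$, with $\xi=6/\sqrt5-1$ for PoSD and $\xi=6\sqrt2-7$ for PrSD, so that $\gamma\approx0.329$ and $0.387$, respectively.*
3. *For any local $S_1,S_2,P,R$, a cycle whose coarse operator has nine-point stencils is not exact.*

*Proof.* (1) The $3\times3$ symbol of $S_2S_1$ equals $I$ at $\theta=0$, so it is nonzero at almost every real frequency. On four harmonics, $S_2S_1$ then has rank at least $4$ almost everywhere. Exactness requires rank at most $3$.

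(2) Full weighting annihilates the modes with $\theta_2=\pi$. The cycle therefore acts on them by the symbol $T(z)$ of $S_2S_1$, where $z=e^{i\theta_1}$. For each $m$, the polynomial $\operatorname{tr}\big[(z^rT(z))^m\big]$ is bounded by $3\rho^m$ on the unit circle, and hence in the unit disc. The spectral radius of a matrix $Y$ is $\limsup_m|\operatorname{tr}Y^m|^{1/m}$, so that of $z^rT(z)$ is at most $\rho$ in the disc. At $z=-\gamma$, we have $x=-\xi$, which is a root of $G(x,-1)$. Then $T(-\gamma)$ has the eigenvalue $1$, and $\gamma^r\le\rho$.

(3) Exactness gives the Laurent polynomial identity
$$
(\det L_c)\,S_2S_1=S_2P\,(\operatorname{adj}L_c)\,R\,\mathbf L\,S_1 .
$$
Applying it to a null vector shows that $\det L_c$ vanishes wherever $\mathbf L$ is singular. Take $w_2=1$, so that $y=\pm1$. One of these two harmonics is singular for each $x$ in $\{-5,-\frac75,1\pm6/\sqrt5\}$ for PoSD, and in $\{-5,-2,7\pm6\sqrt2\}$ for PrSD. Each set has four distinct moduli greater than $1$. Since $w_1+w_1^{-1}=4x^2-2$, we obtain eight distinct zeros $w_1$. For nine-point stencils, $w_1^3\det L_c(w_1,1)$ is a polynomial of degree at most $6$. It must vanish identically, contrary to Definition 3.2. ∎

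### 4.2. Null vectors at complex frequencies

Two harmonics can also be singular simultaneously for Stokes. Unlike those of the Laplacian, they can be distinguished by their values at the C-nodes.

**Lemma 4.1.** *For PoSD and PrSD, let $\theta\in\mathbb C^2$ and $v_\alpha\in\ker\widetilde{\mathcal L}(\theta^\alpha)$. If $\sum_\alpha v_\alpha=0$, then every $v_\alpha=0$.*

*Proof.* The equations $a=b_1=b_2=0$ hold only at $(1,1)$ and $(-2,-2)$. By Table 1, $aG\ne0$ at the other three harmonics of each of these points, so the claim holds there. Otherwise, a singular harmonic is of one of two types:

- *velocity type:* $a=0$, with kernel spanned by $(b_2,-b_1,0)^T$;
- *pressure type:* $a\ne0$ and $G=0$, with kernel spanned by $(b_1/a,\,b_2/a,\,-1)^T$.

Up to exchanging the axes, any two harmonics form an *adjacent* pair $(x,\pm y)$ or an *opposite* pair $\pm(x,y)$. Any three can be labelled $(x,y)$, $(x,-y)$, $(-x,y)$.

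*Step 1: The null vectors of velocity type are independent.* By (2), three such harmonics would force both $(x,y)=(4,0)$ and $(x,y)=(0,4)$. For an adjacent pair, the vectors are $(\pm b_2,-b_1,0)^T$, and $b_1b_2\ne0$ at $(4,0)$. For an opposite pair, $y=-x$ and $x^2=-2$. The determinant of the two velocity parts is a nonzero multiple of $s_1s_2(x-y)\ne0$.

*Step 2: $G$ does not vanish at three harmonics.* If it did, (3) would give $y\,g_1(x)=x\,g_1(y)=0$. Since $g_1(0)\ne0$ and $G(0,0)\ne0$, both $x$ and $y$ are roots of $g_1$. They are distinct, because the irreducible $g_1$ does not divide $G(x,x)$. Thus, $(\sigma,\tau)$ is $(-\frac7{10},-\frac45)$ for PoSD and $(-\frac{32}{17},-\frac{13}{17})$ for PrSD. The corresponding values of $G$ are $\frac{243}{20}$ and $-\frac{10368}{289}$, a contradiction.

*Step 3: If $G$ vanishes at two harmonics, then $a\ne0$ at the other two.* For an adjacent pair, suppose that $a(-x,y)=0$, that is, $4+x=(1-2x)y$. If $y=0$, then $x=-4$, but $g_0(-4)\ne0$. Otherwise, (3) shows that $x$ is a common root of $g_1$ and
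$$
(1-2x)^2g_0(x)-(4+x)^2g_2(x).
$$
By irreducibility, this polynomial vanishes at both roots of $g_1$. One root lies in $(0,1)$, where the first term is below $90$ and the second exceeds $272$. This is a contradiction.

For an opposite pair, suppose that $a(x,-y)=0$, that is, $x-y=4+2\tau$. If $\sigma=0$, then $x\in\{1,-2\}$, where $G(x,-x)\ne0$. If $\tau=\tau_0$, then $\sigma^2=(4+2\tau_0)^2+4\tau_0>16$. The terms of $G$ that are linear in $\sigma$ cancel, leaving $G<84-17\cdot16<0$.

*Step 4: Two null vectors of pressure type are independent.* If not, $(b_1/a,b_2/a)$ agrees at the two harmonics. Let $a$ and $a'$ be the two values of $a$.

For an adjacent pair, this means
$$
\frac{s_1(2+y)}{a}=\frac{s_1(2-y)}{a'},\qquad \frac{s_2(2+x)}{a}=-\frac{s_2(2+x)}{a'} .
$$
By (3), $x$ is a root of $g_0$ or $g_1$, and so is irrational. Hence, $s_1(2+x)\ne0$. Also $s_2\ne0$, since $G(x,1)$ has only rational roots. The second equation gives $a'=-a$, and the first then gives $2+y=y-2$, which is impossible.

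For an opposite pair, $s_2=0$ would allow us to take $y=1$. Then $x\in\{-1,\tau_0\}$ by (3), and neither is a root of $G(x,1)$. So $s_2\ne0$ and, by symmetry, $s_1\ne0$. With $t=-a'/a$, we obtain $t(2+x)=2-x$ and $t(2+y)=2-y$. These exclude $t=-1$ and force $x=y$. However, no two roots of $G(x,x)$ sum to zero, and $0$ is not a root.

Now let $\sum v_\alpha=0$. By Step 2 and the pressure component of this sum, the number of nonzero terms of pressure type is $0$ or $2$. If it is $2$, the other two terms vanish by Steps 2 and 3, which contradicts Step 4. If it is $0$, Step 1 applies. ∎

**Remark 4.2.** The lemma depends on the stabilization parameter. If $\frac1{24}$ is replaced by $\frac1{12}$ in PoSD, the two harmonics $(-2,\pm0)$ share the null vector $(b_1,0,-a)^T$.

### 4.3. Least-squares patch relaxation

Consider the patch $\{0,\dots,2n\}^2$. For a grid function $e$ on the patch that vanishes at the C-nodes, let $\Lambda_ne$ be the restriction of $\mathcal Le$ to the interior nodes $\{1,\dots,2n-1\}^2$. No boundary conditions are imposed.

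**Theorem 4.3.** *For PoSD and PrSD, $\Lambda_n$ is injective for every $n\ge9$. It is not injective for $1\le n\le5$.*

*Proof.* The matrix $\Lambda_n$ has $3(2n-1)^2$ rows and $3(3n^2+2n)$ columns. The difference is $3(n^2-6n+1)$, which proves the second claim. For $n\ge9$, we show that $\Lambda_n^T$ is surjective.

*Step 1: A map of vector bundles.* In each direction, represent the index $j\in\{0,\dots,2n\}$ of an unknown by $\zeta^j\eta^{2n-j}$. Represent the index $j\in\{1,\dots,2n-1\}$ of an equation by $\zeta^{j-1}\eta^{2n-1-j}$. Write $(\mathcal Le)(j)=\sum_{l\in\{-1,0,1\}^2}L_l\,e(j+l)$. Then $\Lambda_n^T$ is multiplication by
$$
\sum_lL_l^T\,\zeta_1^{1+l_1}\eta_1^{1-l_1}\zeta_2^{1+l_2}\eta_2^{1-l_2},
$$
followed by deletion of the monomials whose exponents are all even. Both operations commute with multiplication by $\zeta_i^2$ and $\eta_i^2$.

A form of degree $2m$ in $(\zeta,\eta)$ is uniquely $f_0(\zeta^2,\eta^2)+\zeta\eta f_1(\zeta^2,\eta^2)$, with $f_0$ and $f_1$ of degrees $m$ and $m-1$. Let $X=\mathbb P^1\times\mathbb P^1$ have the coordinates $[\zeta_i^2:\eta_i^2]$. It follows that $\Lambda_n^T$ is the map on global sections induced by a bundle map $\phi:\mathcal E\to\mathcal F$, where
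$$
\mathcal E=\bigoplus_{i,j\in\{1,2\}}\mathcal O(n-i,n-j)^{3},\qquad
\mathcal F=\big(\mathcal O(n,n-1)\oplus\mathcal O(n-1,n)\oplus\mathcal O(n-1,n-1)\big)^{3}.
$$

*Step 2: $\phi$ is surjective on every fibre.* Suppose that a nonzero covector annihilates the image of $\phi$ at some point of $X$. Composing it with evaluation at that point gives a nonzero $e\in\ker\Lambda_n$. In direction $i$, the form of $e$ depends on the coordinate $w_i=\zeta_i^2/\eta_i^2$:

- if $w_i\ne0,\infty$, a shift by two nodes multiplies $e$ by $w_i$;
- if $w_i=0$, then $e$ is supported on $j_i\in\{0,1\}$;
- if $w_i=\infty$, then $e$ is supported on $j_i\in\{2n-1,2n\}$.

The discretization is invariant under the symmetries of the square, so three cases remain.

(i) *Neither coordinate is $0$ or $\infty$.* Then $e$ extends to $\sum_\alpha v_\alpha e^{i\theta^\alpha\cdot j}$ on $\mathbb Z^2$. Since $\mathcal Le$ vanishes on a full coarse cell, it vanishes everywhere. The values at the C-nodes give $\sum v_\alpha=0$, so $e=0$ by Lemma 4.1.

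(ii) *$w_2=0$ and $w_1\ne0,\infty$.* Write $e(j)=\sum_\pm v^\pm_{j_2}(\pm e^{i\theta_1})^{j_1}$ for $j_2\in\{0,1\}$. Fix one of the two harmonics, put $z=e^{i\theta_2}$, and expand $z\widetilde{\mathcal L}=U_0+zU_1+z^2U_2$. The equations on rows $2$ and $1$ read
$$
U_0v_1=0,\qquad U_0v_0+U_1v_1=0 .
$$
Thus, $z\widetilde{\mathcal L}\,(v_1+zv_0)=O(z^2)$. If $v_1\ne0$, multiplication by the adjugate gives $\det(z\widetilde{\mathcal L})=O(z^2)$. This determinant is a nonzero constant times
$$
\big[(1+2x)-2(4-x)z+O(z^2)\big]\,\big[g_2(x)-2g_1(x)z+O(z^2)\big].
$$
Neither factor has a double zero at $z=0$, since $1+2x$ and $4-x$ are coprime, as are $g_2$ and $g_1$. The factors do not vanish together, since $g_2(-\frac12)=9$. Therefore, $v_1^\pm=0$.

The values at the C-nodes give $v_0^+=-v_0^-$. If these vectors were nonzero, $(1+2x)g_2(x)$ would vanish at both $x$ and $-x$. All of its roots have negative real part, so $e=0$.

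(iii) *$w_1=w_2=0$.* The coefficient of $e^{-3i(\theta_1+\theta_2)}$ in $\det\widetilde{\mathcal L}$ is $\det L_{(-1,-1)}$. It is nonzero because $aG$ contains the monomial $x^3y^3$. The equations at $(2,2)$, $(2,1)$, $(1,2)$ and $(1,1)$, taken in this order, give $e=0$.

*Step 3: Passing to global sections.* For a surjective map of vector bundles, the Buchsbaum–Rim complex is exact [17, Theorem B.2.2]. For ranks $12$ and $9$, it ends with
$$
\mathcal K_3\to\mathcal K_2\to\mathcal E\to\mathcal F\to0,\qquad
\mathcal K_2=\textstyle\bigwedge^{10}\mathcal E\otimes\det\mathcal F^*,\quad
\mathcal K_3=\bigwedge^{11}\mathcal E\otimes\mathcal F^*\otimes\det\mathcal F^*.
$$
In each direction, $\mathcal E$ has six summands of degree $n-1$ and six of degree $n-2$, while $\det\mathcal F$ has degree $9n-6$. Every line-bundle summand of $\mathcal K_2$ therefore has both degrees at least
$$
(10n-16)-(9n-6)=n-10\ge-1 .
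$$
Each summand of $\mathcal F$ has degree $n-1$ in at least one direction. In that direction, the corresponding summands of $\mathcal K_3$ have degree at least
$$
(11n-17)-(n-1)-(9n-6)=n-10\ge-1 .
$$
Since $H^1(\mathbb P^1,\mathcal O(m))=0$ for $m\ge-1$, the Künneth formula gives $H^1(X,\mathcal K_2)=0$ and $H^2(X,\mathcal K_3)=0$.

Let $\mathcal Z$ be the image of $\mathcal K_3$ in $\mathcal K_2$. As $H^3$ vanishes on a surface, $H^2(X,\mathcal Z)=0$. The sequence $0\to\mathcal Z\to\mathcal K_2\to\ker\phi\to0$ now gives $H^1(X,\ker\phi)=0$. Hence, $\phi$ is surjective on global sections. ∎

**Remark 4.3.** No patch size works for the $Q_1$ Laplacian. The function $(4+\sqrt{15})^{j_1}\sin(\pi j_2/2)$ is discretely harmonic and vanishes at every C-node.

From now on, a *patch* is a square of $18\times18$ elements with corners at C-nodes, and $\Lambda=\Lambda_9$ is its $867\times783$ matrix. Assign to each F-node a patch that contains it. *Patch relaxation* takes the residual $r$ at the interior nodes of that patch and corrects the unknowns at the F-node $j$ by
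$$
\big((\Lambda^T\Lambda)^{-1}\Lambda^Tr\big)(j).\tag{4}
$$
All F-nodes are updated simultaneously, and the C-nodes are unchanged. Let $S$ be the error propagator, let $Q$ be injection onto the C-nodes, and put $P_*=SQ^T$.

**Theorem 4.4.** *Let the domain be a union of patches, such as a rectangle with an even number, at least $18$, of elements per side. Let $K$ be the PoSD or PrSD matrix, with periodic boundary conditions or with arbitrary nearest-neighbour equations at the boundary nodes. Dirichlet values are kept as identity rows.*

*Then one sweep of (4), followed by coarse-grid correction with $P=P_*$, $R=(KP_*)^T$ and $L_c=RKP$, solves every consistent system with matrix $K$. All stencil sizes are bounded independently of the mesh.*

*Proof.* If the error $e$ vanishes at the C-nodes, the residual in each patch is $\Lambda e$. By Theorem 4.3, (4) returns $e(j)$, so $Se=0$. Therefore,
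$$
S=SQ^TQ=P_*Q.\tag{5}
$$
Each row of $P_*$ involves only the C-nodes of one patch, so $P$, $R$ and $L_c$ have bounded stencils.

By (5), the error after relaxation is $P_*v$ for some coarse vector $v$. The coarse equation is $(KP_*)^TKP_*(v-v')=0$. It is consistent, and each solution $v'$ leaves the residual $KP_*(v-v')=0$. ∎

**Remark 4.4.** Full column rank is an open condition. Hence, the theorem persists when the nine-point coefficients are perturbed, node by node, by less than a fixed mesh-independent amount. Each patch then uses its own matrix $\Lambda$.

### 4.4. Relaxation with standard grid transfers

The coarse operator above is of normal-equation type. On periodic meshes, we can avoid this and keep the transfers of [2].

**Theorem 4.5.** *Consider PoSD or PrSD, with $P$ bilinear interpolation and $R=P^T$. There is a local relaxation $S$, independent of $h$ and changing only F-nodes, such that the cycle with $S_1=S_2=S$ and $L_c=R\mathcal LSP$ is exact. Moreover, $\|L_c(w)^{-1}\|\le C_0\|\mathbf L(w)^{-1}\|$ on $\mathbb T\setminus\{(1,1)\}$, for a constant $C_0$.*

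*Proof.* Let $J$ be the $12\times9$ matrix that extends F-values by zero. Choosing the patches periodically in (4) gives a Laurent polynomial matrix $H_0$ with $H_0\mathbf LJ=I$. In particular, the pseudoinverse $H^+=(\mathbf LJ)^+$ is continuous on $\mathbb T$.

We claim that the square matrix $\binom{H^+}{R}$ is invertible on all of $\mathbb T$. Let $H^+f=0$ and $Rf=0$, and let $f_\alpha$ be the harmonic amplitudes of $f$. Since $\mathbf L$ is Hermitian, the first equation says that $\mathbf Lf$ vanishes at the F-nodes. Its four amplitudes are therefore equal to one vector $d$. The two equations become
$$
\widetilde{\mathcal L}(\theta^\alpha)f_\alpha=d,\qquad\sum_\alpha p_\alpha f_\alpha=0,
$$
where the weights $p_\alpha=(1+\cos\theta_1^\alpha)(1+\cos\theta^\alpha_2)$ are nonnegative and sum to $4$.

If $w=(1,1)$, take $\theta=0$. Then $d=\widetilde{\mathcal L}(0)f_{(0,0)}=0$. The other three amplitudes vanish, and so does $f_{(0,0)}$, because $p_{(0,0)}=4$.

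Otherwise, put $D=\operatorname{diag}(1,1,-1)$. The Hermitian part of $D\widetilde{\mathcal L}(\theta^\alpha)$ is $\operatorname{diag}(a,a,c)$, which is positive definite. This property is preserved by inversion and by nontrivial nonnegative combinations. Thus, $\sum p_\alpha\widetilde{\mathcal L}(\theta^\alpha)^{-1}$ is invertible. It annihilates $d$, so $d=0$ and $f=0$, proving the claim.

Approximate $H^+$ uniformly on $\mathbb T$ by a Fejér sum $H'$, which has real coefficients, and set
$$
H=H'+(I-H'\mathbf LJ)H_0 .
$$
Then $H\mathbf LJ=I$, and $H\to H^+$ uniformly as $H'\to H^+$. Fix $H'$ so that $\binom HR$ is invertible on $\mathbb T$.

Let $S=I-JH\mathbf L$ and $P_*=SQ^T$. As in (5), $S=P_*Q$. Also $QP=QP_*=I$, so that $SP=SP_*=P_*$. Since $H\mathbf LS=0$,
$$
\binom HR\mathbf LP_*=\binom0{L_c}.\tag{6}
$$
By compactness of $\mathbb T$, this gives $|\mathbf LP_*v|\le C_0|L_cv|$. Together with $|P_*v|\ge|v|$, it yields the invertibility of $L_c$ and the stated bound. Finally,
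$$
E=S(I-PL_c^{-1}R\mathbf L)P_*Q=P_*(I-L_c^{-1}L_c)Q=0.\qquad∎
$$

**Remark 4.5.** Identity (6) also holds at $w=(1,1)$. On a periodic mesh, any solution of the singular but consistent coarse system therefore gives zero residual at the end of the cycle.

### 4.5. Comparing cost and performance

The update (4) applies a precomputed $3\times867$ matrix at each F-node, or about $2000$ multiply-add operations per mesh node. The most efficient scheme in [2] uses $166$ per node and sweep. Our coarse operators are also much wider, and Theorem 4.2 shows that some widening is unavoidable. We therefore make no claim of greater efficiency, and we report no numerical experiments.

## 5. Relaxation for the $Q_2-Q_1$ discretization

We first show that the bound in Lemma 3.1 is nearly sufficient.

**Theorem 5.1.** *Let $\mathcal L$ be a two-dimensional system as in Section 3.1, with $\mathbf L$ invertible on $\mathbb T\setminus\{(1,1)\}$. Let $1\le k<4q$. Suppose that $N(w)\le k$ for all complex $w$, with equality at only finitely many points. Then there is an exact cycle with $k$ coarse unknowns per cell, with $S_2=I$ and with $S_1$, $P$, $R$ and $L_c=R\mathcal LP$ all local.*

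*Proof.* For $1\le m<k$, the set where $N=m$ lies on the curve $\det\mathbf L=0$. For $m=k$, it is finite. Hence, the pairs $(w,[v])$, where $[v]$ is a line in $\ker\mathbf L(w)$, form an algebraic set of dimension at most $k-1$.

For each such pair, $Qv=0$ imposes $k$ independent linear conditions on a constant $k\times4q$ matrix $Q$. The matrices that annihilate some null vector therefore lie in a proper algebraic subset. Choose a real $Q$ of rank $k$ outside this subset, and let the columns of $J$ be a real basis of $\ker Q$.

Now $\mathbf LJ$ has full column rank for every complex $w$. By the Nullstellensatz, its maximal minors generate the unit ideal of $\mathcal R=\mathbb R[w_1^{\pm1},w_2^{\pm1}]$. Cramer's rule then gives a matrix $H$ over $\mathcal R$ with $H\mathbf LJ=I$. Set $S_1=I-JH\mathbf L$ and $P=S_1Q^+$. Since $S_1J=0$, we have $S_1=PQ$.

The module $\ker H$ is a direct summand of $\mathcal R^{4q}$ of rank $k$. Finitely generated projective modules over a Laurent polynomial ring over a field are free [18]. Let $R$ be the projection $I-\mathbf LJH$ onto $\ker H$, followed by an isomorphism with $\mathcal R^k$. Both $\binom HR$ and $(J\ \ P)$ are invertible over $\mathcal R$, and
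$$
\binom HR\,\mathbf L\,(J\ \ P)=\begin{pmatrix}I&0\\0&L_c\end{pmatrix}.
$$
Thus, $L_c$ is invertible wherever $\mathbf L$ is, and there $E=(I-PL_c^{-1}R\mathbf L)PQ=0$. ∎

**Remark 5.1.** By (2), Theorem 5.1 applies to the $Q_1$ Laplacian with $k=2$, so the first bound in Theorem 4.1 is sharp. For PoSD and PrSD, $N(1,1)=3$, so $k=3$ is minimal.

**Theorem 5.2.** *The two-dimensional $Q_2-Q_1$ discretization has an exact cycle with local components and the standard number, $k=9$, of coarse unknowns per cell.*

*Proof.* We verify the hypotheses of Theorem 5.1. In one dimension, put $x=\cos\theta$ and $\kappa=\cos(\theta/2)$. The $Q_2$ stiffness and mass symbols [2] satisfy
$$
3A_\theta-30\mu M_\theta=\begin{pmatrix}14+2x-\mu(8-2x)&-(16+4\mu)\kappa\\-(16+4\mu)\kappa&16(1-\mu)\end{pmatrix}.\tag{7}
$$
The determinant is $8\chi_x(\mu)$, where
$$
\chi_x(\mu)=5(3-x)\mu^2-4(13+2x)\mu+12(1-x).
$$
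We count $\mu=\infty$ as a root when $x=3$. Testing a $Q_2$ function and its derivative against a linear hat function gives the rows
$$
m_\theta=\tfrac13(1,\ 2\kappa),\qquad d_\theta=\tfrac{2i}3\sin(\theta/2)\,(\kappa,\ 2).
$$
In two dimensions, the scalar Laplacian has the symbol $\widetilde A=A_{\theta_1}\otimes M_{\theta_2}+M_{\theta_1}\otimes A_{\theta_2}$. The divergence has the symbol $(d_{\theta_1}\otimes m_{\theta_2},\ m_{\theta_1}\otimes d_{\theta_2})$. At real nonzero frequencies, the first is positive definite and the second is nonzero, so $\widetilde{\mathcal L}$ is invertible.

*Step 1: The kernel of $\widetilde A$.* For any $t$, the replacement of $M_{\theta_1}$ by $M_{\theta_1}+tA_{\theta_1}$ and of $M_{\theta_2}$ by $M_{\theta_2}-tA_{\theta_2}$ leaves $\widetilde A$ unchanged. For generic $t$, both new matrices are invertible. Then $\widetilde A$ is equivalent to $Y_1\otimes I+I\otimes Y_2$, with $2\times2$ matrices $Y_i$. These are not scalar, since $A_\theta$ and $M_\theta$ are never proportional.

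For non-scalar $2\times2$ matrices, the nullity of this Sylvester operator is the degree of the greatest common divisor of the characteristic polynomials of $Y_1$ and $-Y_2$. Thus, $\dim\ker\widetilde A$ is the number of common roots of $\chi_x(\mu)$ and $\chi_y(-\mu)$, with multiplicity. It equals $2$ only if these quadratics are proportional, which means $x=y=-\frac{13}2$. Each common root gives a null vector $v_1\otimes v_2$, where $v_1$ and $v_2$ are null vectors of (7) at $(\theta_1,\mu)$ and $(\theta_2,-\mu)$.

*Step 2: Null vectors annihilated by both derivatives.* Let $v\ne0$ be a null vector of (7).

If $m_\theta v=0$, take $v=(2\kappa,-1)^T$. The second row gives $\mu=4(2+x)/(3-x)$. For finite $\mu$, the first row then gives $\kappa(1-x)=0$. Therefore,
$$
(x,\mu)\in\{(1,6),\ (-1,1),\ (3,\infty)\}.
$$
If $d_\theta v=0$, then either $x=1$ or we can take $v=(2,-\kappa)^T$. In the latter case, the second row gives $\kappa=0$ or $\mu=6$, and $\chi_x(6)=240(1-x)$. Therefore,
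$$
(x,\mu)\in\{(1,0),\ (1,6),\ (-1,\tfrac65)\}.
$$
Suppose that both derivative rows annihilate $v_1\otimes v_2$. There are three possibilities. If $d$ annihilates both factors, then $(x,y)=(1,1)$. If $m$ annihilates both, then $(x,y)=(3,3)$. Otherwise, $d$ and $m$ annihilate the same factor, which has $(x,\mu)=(1,6)$. Since $\chi_y(-6)=144(6-y)$, this gives $(1,6)$ or $(6,1)$. Call these four points *exceptional*.

*Step 3: Counting.* The null vectors of $\widetilde{\mathcal L}$ with zero pressure have codimension at most $1$ in its kernel. They are the elements of $(\ker\widetilde A)^2$ annihilated by the divergence. Steps 1 and 2 therefore give
$$
\dim\ker\widetilde{\mathcal L}\le\begin{cases}
1&\text{if }\widetilde A\text{ is invertible},\\
3&\text{at an exceptional point},\\
4&\text{at }(-\frac{13}2,-\frac{13}2),\\
2&\text{otherwise.}\end{cases}
$$
No two of the five special points are harmonics of one another, and none has a zero coordinate. A set of harmonics containing an exceptional point has $N\le3+2+2+2=9$. By Step 1, $\widetilde A$ is invertible at $(\frac{13}2,\frac{13}2)$, so the set containing $(-\frac{13}2,-\frac{13}2)$ has $N\le4+2+2+1=9$. Outside these finitely many sets, $N\le8$. Theorem 5.1 now applies with $k=9$. ∎

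## 6. Conclusion

We have shown that the two-grid factors found in [2] can be reduced to zero, for all three discretizations, with finite stencils and the standard number of coarse unknowns. For the stabilized methods, an explicit patch relaxation achieves this on bounded domains as well. The same is impossible for the $Q_1$ Laplacian with $2h$-periodic stencils, so the Poisson problem does not limit what a monolithic Stokes cycle can achieve.

Three questions remain open. The smallest admissible patch has between $12$ and $18$ elements per side, and we have not determined it. We have no stencil bound in Theorems 4.5 and 5.2. Finally, we do not know whether the construction can be repeated on all levels with three unknowns per node.
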